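# OPTIMALLY WEIGHTED CONTROLLED AVERAGING FOR DISTRIBUTED AND FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Controlled averaging removes client drift by having each client store a summary of its own gradients. Three summaries have been proposed: the first gradient of the local trajectory (SCAFFOLD, Option I), the average gradient (Option II), and the last gradient (ISCA). We determine the best linear summary, up to constant factors. For $\mu$-strongly convex, $L$-smooth quadratics with Hessian dissimilarity $\delta\ge\mu$ and $K$ local steps, the optimal number of rounds per digit of accuracy is
$$\Theta\Big(\frac{L}{\mu K}+\min\Big\{\sqrt{L/\mu},\ (\delta/\mu)^{2/3}\Big\}\Big).$$
A convex combination of Options I and II attains this rate and can be polynomially faster than both. The second term is a lower bound even for arbitrary linear local solvers. The last gradient is the worst of the three proposals: it needs $\widetilde\Omega(L/\mu)$ rounds for every $\delta>0$. Finally, the exponent $2/3$ is a cost of short memory. Keeping one more gradient, from the preceding round, lowers it to the optimal $1/2$ without extra communication.

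## 1 INTRODUCTION

In distributed and federated learning, clients take several local steps between exchanges with a server. When their objectives differ, these steps drift toward local minimizers. SCAFFOLD (Karimireddy et al., 2020) cancels the drift with control variables, which are stored estimates of the local gradients.

A client computes a whole trajectory of gradients in each round, but its control variable is a single vector. SCAFFOLD keeps either the first gradient or the average. The ISCA paper (Anonymous) argues that such information is out of date. Its algorithm refreshes the control variables after every local step and ends the round with a gradient at the newest local model. As §3.1 explains, this amounts to keeping the last gradient. The three methods thus differ only in how they weight one trajectory, which suggests the following question:

*Which of its gradients should a client remember, and how many communication rounds does the best choice need?*

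We answer this for strongly convex quadratics with similar Hessians, the setting in which local steps were first shown to help SCAFFOLD. None of the three existing choices is optimal in general, and the improvement comes from putting more weight on old gradients.

### 1.1 MAIN RESULTS AND CONTRIBUTIONS

Write $\kappa=L/\mu$ and $\chi=\max\{1,\delta/\mu\}$.

- We introduce **W**eighted **C**ontrolled **A**veraging (WCA), which contains both SCAFFOLD options and ISCA. Adding a small multiple of the first gradient to the average gives complexity $O(\kappa/K+\chi^{2/3})$ (Theorem 1 treats the range $\chi^{2/3}\le\sqrt\kappa$, where this helps). Earlier analyses of SCAFFOLD give at best linear dependence on $\chi$.

- We prove a matching lower bound over all weights, including negative ones, and all stepsizes (Theorem 2). Two clients in dimension two suffice.

- We show that averaging only a final fraction of the trajectory gives complexity $\Omega(\kappa/\log(e\kappa))$ (Proposition 1). In particular, local steps speed up ISCA by at most a logarithmic factor over gradient descent.

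- We show that one additional stored gradient gives complexity $O(\kappa/K+\sqrt\chi)$ (Theorem 3).

Table 1: Rounds per digit of accuracy (Definition 1) with the best stepsizes. Every method uses one exchange per round.

| What the client remembers | Complexity | For $\chi=\sqrt\kappa$ and large $K$ |
|---|---|---|
| Last gradient (ISCA) | $\Omega(\kappa/\log(e\kappa))$ | $\widetilde\Omega(\kappa)$ |
| First gradient (Option I) | $\Omega(\kappa/K+\chi)$ | $\Omega(\kappa^{1/2})$ |
| Average gradient (Option II) | $\Omega(\kappa/K+\sqrt\kappa)$ | $\Omega(\kappa^{1/2})$ |
| **Best weights** (Theorems 1, 2) | $\Theta(\kappa/K+\min\{\sqrt\kappa,\chi^{2/3}\})$ | $\Theta(\kappa^{1/3})$ |
| **Also one older gradient** (Theorem 3) | $O(\kappa/K+\sqrt\chi)$ | $O(\kappa^{1/4})$ |

### 1.2 RELATED WORK

Karimireddy et al. (2020, Theorem IV) obtain complexity $O(\kappa/K+\chi)$ on quadratics, with control variables evaluated at the current server model. Luo et al. (2025) extend the similarity analysis beyond quadratics. The sharpest result we know is that of Tovmasyan et al. (2026). For Option I on convex problems, they prove an error of order $(L/K+\delta)/T$ after $T$ rounds, and a matching lower bound. Our bound for Option I is a strongly convex counterpart of theirs. DANE+ and FedRed (Jiang et al., 2024a) also have complexity $O(\chi)$. ProxSkip (Mishchenko et al., 2022), essentially Option II with rounds of random length, has complexity $O(\sqrt\kappa)$. The $\sqrt\kappa$ branch of Theorem 1 is the fixed-$K$ quadratic analogue of that rate and is included to complete the characterization.

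For a broad class of span-based algorithms, Arjevani & Shamir (2015) show that $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds are necessary, already on quadratics. Methods with an explicitly accelerated outer loop attain this order, in some cases up to logarithms (Zhang & Xiao, 2015; Yuan & Li, 2020; Kovalev et al., 2022; Jiang et al., 2024b). The last two also cover nonquadratic objectives. What Theorem 3 adds is that the control variable alone can produce this rate, with plain local gradient steps and a damped average at the server.

Several ideas we use come from elsewhere. Charles & Konečný (2021) parametrize methods without control variables by weights on the local gradients. Spectral lower bounds for stationary methods are developed by Arjevani et al. (2016). Our lower bound exploits an instability of simultaneous primal–dual updates that is familiar from minimax optimization (Zhang et al., 2022). The gradient difference in §4 follows optimistic methods (Popov, 1980) and gradient tracking (Nedić et al., 2017). Our Lyapunov function modifies that of ProxSkip by measuring the control error in a Hessian-dependent norm.

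## 2 PROBLEM SETUP

We minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\tfrac12x^{\mathsf T}A_ix-b_i^{\mathsf T}x,\qquad x\in\mathbb R^d.$$
The vectors $b_i$ are arbitrary, so gradient heterogeneity is unrestricted. Let $x^\star$ be the minimizer and $\bar A=\frac1N\sum_iA_i$.

**Assumption 1** (Smoothness and strong convexity). *Each $A_i$ is symmetric and $\mu I\preceq A_i\preceq LI$, where $\mu>0$.*

**Assumption 2** (Hessian similarity). *For a given $\delta\in(0,L]$ and all $x$, $\frac1N\sum_i\|(A_i-\bar A)x\|^2\le\delta^2\|x\|^2$.*

Unless stated otherwise, gradients are exact and all clients participate. The parameters of a method may depend on $(\mu,L,\delta,K)$ and are the same in every round.

**Definition 1** (Round complexity). *Let $\rho=1-\sup\limsup_{t\to\infty}\|x^t-x^\star\|^{1/t}$, where the supremum is over all problems satisfying Assumptions 1 and 2 and all $x^0$. The round complexity is $\mathcal R=1/\rho$, with $\mathcal R=\infty$ if $\rho\le0$.*

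Note that $\mathcal R\ge1$.

**Notation.** We give $\mathcal H=(\mathbb R^d)^N$ the inner product $\langle v,v'\rangle=\frac1N\sum_iv_i^{\mathsf T}v_i'$ and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. For $v\in\mathcal H$, let $\bar v$ be its mean and $v_\perp=v-\bar v$. The zero-mean vectors form the subspace $\mathcal H_0$. We write $A=\operatorname{diag}(A_1,\dots,A_N)$ and $\|v\|_M^2=\langle v,Mv\rangle$.

## 3 WCA: WEIGHTED CONTROLLED AVERAGING

### 3.1 REVIEW OF SCAFFOLD AND ISCA

In SCAFFOLD, client $i$ holds a control variable $c_i^t$, and the server holds their mean $c^t$. Starting from $y_i^{t,0}=x^t$, the client iterates
$$y_i^{t,k+1}=y_i^{t,k}-\alpha_{\rm in}(g_i^{t,k}-c_i^t+c^t),\qquad g_i^{t,k}=\nabla f_i(y_i^{t,k}).\tag{1}$$
Option I sets $c_i^{t+1}=g_i^{t,0}$. Option II sets $c_i^{t+1}=\frac1K\sum_{k<K}g_i^{t,k}$.

ISCA uses the correction $v_i^{t,k}-u_i^{t,k}$, with the inner updates $u_i^{t,k+1}=g_i^{t,k}$ and $v_i^{t,k+1}=v_i^{t,k}+g_i^{t,k}-u_i^{t,k}$. These updates leave the correction unchanged, an identity also used in the proof of Lemma 10 of that paper. ISCA ends the round with $u_i^{t+1,0}=g_i^{t,K}$, and its server variable is the mean of these vectors. It is therefore exactly (1) with $c_i^{t+1}=g_i^{t,K}$.

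### 3.2 DEVELOPMENT OF WCA

Algorithm 1 allows arbitrary real weights.

---
**Algorithm 1** WCA: Weighted Controlled Averaging

**Input:** $x^0$; $K\ge1$; $\alpha_{\rm in}\in(0,2/L]$; $\alpha_{\rm out}>0$; weights $w=(w_0,\dots,w_K)$

1. Set $c_i^0=\nabla f_i(x^0)$ and $c^0=\nabla f(x^0)$. Repeat steps 2–4 for $t=0,1,\dots$
2. Each client receives $(x^t,c^t)$ and takes $K$ steps of (1).
3. It sets $c_i^{t+1}=c_i^t+\sum_{k=0}^Kw_k(g_i^{t,k}-c_i^t)$ and sends $(y_i^{t,K},c_i^{t+1})$.
4. The server sets $x^{t+1}=x^t+\frac{\alpha_{\rm out}}N\sum_i(y_i^{t,K}-x^t)$ and $c^{t+1}=\frac1N\sum_ic_i^{t+1}$.
---

The existing methods correspond to
$$w^{\rm I}=(1,0,\dots,0),\qquad w^{\rm II}=(\tfrac1K,\dots,\tfrac1K,0),\qquad w^{\rm ISCA}=(0,\dots,0,1).$$

Translate coordinates so that $x^\star=0$, and define the control error $h^t\in\mathcal H_0$ by $h_i^t=c_i^t-c^t-\nabla f_i(x^\star)$. By induction on $k$, the direction in (1) equals $(I-\alpha_{\rm in}A_i)^k(A_ix^t-h_i^t)$. Hence
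$$x^{t+1}=x^t-\overline{p(A)(Ax^t-h^t)},\qquad h^{t+1}=h^t+\big[\phi(A)(Ax^t-h^t)\big]_\perp,\qquad h^0=(Ax^0)_\perp,\tag{2}$$
where
$$p(\lambda)=\alpha_{\rm out}\frac{1-(1-\alpha_{\rm in}\lambda)^K}{\lambda},\qquad \phi(\lambda)=\sum_{k=0}^Kw_k(1-\alpha_{\rm in}\lambda)^k.\tag{3}$$

The number $\phi(\lambda)$ is the fraction of the control error removed per round along curvature $\lambda$. This explains why new gradients help so little. In a direction of high curvature, the local model soon reaches a point where $g_i^{t,k}\approx c_i^t-c^t$. Later gradients then repeat the old correction, whether or not it was right.

Indeed, $\phi(\lambda)$ decays exponentially in $\alpha_{\rm in}K\lambda$ for ISCA, and like $1/(\alpha_{\rm in}K\lambda)$ for Option II. Putting weight $a$ on the first gradient keeps it above $a$. We therefore use the mixture
$$w(a)=a\,w^{\rm I}+(1-a)\,w^{\rm II}.$$

### 3.3 CONVERGENCE AND OPTIMALITY OF WCA

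Let
$$\Lambda=\max\big\{\kappa/K,\ \min\{\sqrt\kappa,\chi^{2/3}\}\big\}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $\alpha_{\rm in}=1/(\mu K\Lambda)$, $\alpha_{\rm out}=1$ and $w=w(a)$, where $a=1/(96\Lambda)$ if $\chi^{2/3}\le\sqrt\kappa$ and $a=0$ otherwise. Then, for all $t\ge 0$,*
$$\|x^t-x^\star\|^2\le5\chi^2\Big(1-\frac1{2400\Lambda}\Big)^t\|x^0-x^\star\|^2.$$

**Theorem 2.** *For arbitrary functions $p,\phi:[\mu,L]\to\mathbb R$, recursion (2) has*
$$\mathcal R\ge\tfrac1{13}\min\{\sqrt\kappa,\chi^{2/3}\}.$$
*Algorithm 1 also satisfies $\mathcal R\ge\kappa/(4K)$. Together with Theorem 1, this gives, for every $K$,*
$$\frac{\Lambda}{13}\le\inf_{w,\alpha_{\rm in},\alpha_{\rm out}}\mathcal R\le4800\,\Lambda.$$

**Proposition 1.** *For every $K$, all stepsizes and every $\delta\in(0,L]$, Algorithm 1 satisfies the following.*

1. *If $w\ge0$, $\sum_kw_k\le1$, and $w_k=0$ for $k<\theta K$, where $\theta\in(0,1]$, then $\mathcal R\ge\theta\kappa/(4\log(e\kappa))$. ISCA has $\theta=1$.*
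2. *If $w=w^{\rm II}$, then $\mathcal R\ge\sqrt\kappa/2$.*
3. *If $w=w^{\rm I}$, then $\mathcal R\ge\chi/11$.*

The proofs are in Appendices B and C. We have not optimized the constants.

**Computation complexity of WCA.** When $\chi^{2/3}\le\sqrt\kappa$, take $K=\lceil\kappa/\chi^{2/3}\rceil$. Relative accuracy $\epsilon$ then costs $O(\chi^{2/3}\log(\chi/\epsilon))$ rounds and $O(\kappa\log(\chi/\epsilon))$ gradients per client. Up to the logarithm, this is the gradient count of gradient descent.

**Scope of the lower bounds.** Since $p$ and $\phi$ are arbitrary, the first claim of Theorem 2 covers stepsize schedules within a round, local momentum restarted each round, and proximal local solves. Consensus ADMM with penalty $r$ is the case $p(\lambda)=1/(\lambda+r)$, $\phi=rp$. With unbiased gradient noise and uniform sampling of $S$ clients, the expected iterates follow (2) with $\phi$ multiplied by $S/N$. Theorem 2 and Proposition 1(1) then hold for $\|\mathbb Ex^t-x^\star\|$. All these bounds are asymptotic in $t$, so for very small $\delta$ the slow mode may appear only at high accuracy.

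## 4 WCAX: WEIGHTED CONTROLLED AVERAGING WITH EXTRAPOLATION

### 4.1 ALGORITHM DESCRIPTION

**The obstruction.** In the hard instance for Theorem 2, each of two clients has a narrow valley, and the valleys meet at a small angle. The model error along the valleys and the control error across them form an oscillator. The correction used at $x^{t+1}$ was computed from $x^t$, and this delay amplifies the oscillation. Any weights that correct errors at a rate much above $\chi^{-2/3}$ make it unstable for some angle.

**The remedy.** A client can offset the delay by extrapolating its gradient at the server model. It only has to keep the first gradient of the previous round.

---
**Algorithm 2** WCAX: Weighted Controlled Averaging with Extrapolation

**Input:** $x^0$; $K$; $\alpha_{\rm in}$; $\gamma,a\in(0,1]$

Run Algorithm 1 with $\alpha_{\rm out}=\gamma$ and $w=\gamma\,w(a)$. With $g_i^{-1,0}=g_i^{0,0}$, replace the update in step 3 by
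$$c_i^{t+1}=c_i^t+\sum_{k=0}^Kw_k(g_i^{t,k}-c_i^t)+a\,(g_i^{t,0}-g_i^{t-1,0}).$$
---

Like ISCA, WCAX sends two vectors in each direction per round.

### 4.2 CONVERGENCE ANALYSIS OF WCAX

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\Lambda'=\max\{\kappa/K,\sqrt\chi\}$. Run Algorithm 2 with $\alpha_{\rm in}=1/(\mu K\Lambda')$, $\gamma=1/20$ and $a=1/(10\Lambda')$. Then, for all $t\ge0$,*
$$\|x^t-x^\star\|^2\le8\chi^2\Big(1-\frac1{7600\Lambda'}\Big)^t\|x^0-x^\star\|^2.$$

The proof is in Appendix D. For $K\ge\kappa/\sqrt\chi$, the complexity $O(\sqrt\chi)$ matches the order of the lower bound of Arjevani & Shamir (2015).

**Nonquadratic objectives.** Suppose the $f_i$ are twice continuously differentiable near $x^\star$, and their Hessians at $x^\star$ satisfy Assumptions 1 and 2. One round is then a continuously differentiable map of $(x^t,h^t)$, or of $(x^t,x^{t-1},h^t)$ for WCAX. Its Jacobian at the solution is the linear map that we analyze. Our Lyapunov inequalities hold for $t\ge1$ from any initial state, so they bound the spectral radius of this Jacobian. By Ostrowski's theorem (Ortega & Rheinboldt, 1970, §10.1), the asymptotic rates in Theorems 1 and 3 hold for all $x^0$ sufficiently close to $x^\star$.

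## 5 CONCLUSION

The weighting of local gradients in the control variable decides the communication complexity of controlled averaging. The newest gradient gives almost no benefit from local steps. The best weighting of one trajectory combines its oldest gradient with its average and has similarity exponent exactly $2/3$. One still older gradient gives the optimal exponent $1/2$. Our upper bounds assume exact gradients and full participation, and they are global only for quadratics. We leave open whether the same exponents hold globally for general strongly convex objectives.

## A PRELIMINARIES FOR CONVERGENCE ANALYSIS

### A.1 NOTATION

We take $x^\star=0$ throughout. In Appendices A, B and D, **we multiply $A$ and $h^t$ by $\alpha_{\rm in}K$ and keep their names.** Put $m=\alpha_{\rm in}K\mu$. Both upper bounds have $m\le1$ and $\alpha_{\rm in}L\le1$, so
$$mI\preceq A\preceq m\kappa I\preceq KI,\qquad \|(Ax)_\perp\|\le m\chi\|x\|\quad(x\in\mathbb R^d).$$
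To treat both algorithms together, set $\gamma=1$ in the setting of Theorem 1. We drop the index $t$ when possible and mark round $t+1$ by a superscript $+$. Define
$$P=\frac1K\sum_{k=0}^{K-1}(I-A/K)^k,\qquad H=P^{-1},\qquad B=H-I,\qquad E=A-B,\qquad F=I-E.$$
These operators are functions of $A$, so they commute. Let $y=(y_i^{t,K})_i$ and $u=x-y=P(Ax-h)$. Then $u_\perp=-y_\perp$. For $x\in\mathbb R^d$ and $v\in\mathcal H_0$, define
$$Dx=(Bx)_\perp,\qquad Gv=v+a(Bv)_\perp.$$
With $x^{-1}=x^0$, define the shifted control error
$$z^t=h^t-e^t,\qquad e^t=\begin{cases}-aDx^t&\text{for Algorithm 1},\\ a(Ax^{t-1})_\perp-aDx^t&\text{for Algorithm 2}.\end{cases}$$
Finally, let
$$\Delta=m\chi+1,\qquad Q=\|y\|_B^2+\|x\|_E^2+\|u\|^2,\qquad Y=\|y_\perp\|_G^2,\qquad V=\|x\|^2+\|z\|_{G^{-1}}^2.$$

### A.2 PRELIMINARY RESULTS

The first lemma writes $K$ gradient steps as one step that is implicit in $B$ and explicit in $E$.

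**Lemma 1.** *We have $0\prec P\preceq I$, $0\preceq B\preceq A$ and $0\preceq E\preceq I$. Moreover, $G$ is self-adjoint with $G\succeq I$ on $\mathcal H_0$, $\|Dx\|\le\Delta\|x\|$, and*
$$h=Hy-Fx=By+Ex-u.\tag{4}$$

*Proof.* Since $0\preceq I-A/K\preceq I$, we have $P\succ0$ and $(I-A/K)^K\preceq P\preceq I$. Thus $B\succeq0$, which gives the claim about $G$. Since $AP=I-(I-A/K)^K$, the operator $F=H-A=H(I-A/K)^K$ lies between $0$ and $I$. So does $E$, and therefore $B\preceq A$. The bound on $D$ follows from $Dx=(Ax)_\perp-(Ex)_\perp$. Finally, (4) rearranges $H(x-y)=Ax-h$. ∎

**Lemma 2.** *Both algorithms satisfy*
$$x^+=x-\gamma\bar u,\qquad z^+=z-\gamma Gy_\perp.\tag{5}$$

*Proof.* The first identity is the server update. For the weights $\gamma w(a)$, the increment of $h$ in (2) is
$$\gamma\big[(aI+(1-a)P)Hu\big]_\perp=\gamma\big[(I+aB)u\big]_\perp=-\gamma Gy_\perp+aD(x-x^+).$$
Algorithm 2 adds $a(A(x^t-x^{t-1}))_\perp$. In both cases, the terms other than $-\gamma Gy_\perp$ sum to $e^+-e$. ∎

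**Lemma 3.** *Let $\nu=\max\{a,1/(1+m\kappa)\}$. Then*
$$\|v_\perp\|_B^2\le\|v\|_B^2+2\Delta\|\bar v\|\|v_\perp\|\qquad(v\in\mathcal H),\tag{6}$$
$$\|y\|^2\le2Q/m,\qquad\|x\|^2\le6Q/m,\qquad\|h\|_P^2\le2Q,\tag{7}$$
$$V\le(6/m+4/\nu)\,Q+2\|e\|^2.\tag{8}$$
*If $\|e^0\|\le\|x^0\|$, then $V^0\le5\chi^2\|x^0\|^2$.*

*Proof.* Inequality (6) follows from $\|v\|_B^2=\|\bar v\|_B^2+2\langle D\bar v,v_\perp\rangle+\|v_\perp\|_B^2$.

Next, $m\|y\|^2\le\|y\|_A^2=\|y\|_B^2+\|x-u\|_E^2\le2Q$. Hence $\|x\|\le\|y\|+\|u\|\le(\sqrt2+1)\sqrt{Q/m}$. By (4) and $\|Ex\|\le\|x\|_E$, every $v\in\mathcal H$ satisfies
$$\langle h,v\rangle\le\|y\|_B\|v\|_B+(\|x\|_E+\|u\|)\|v\|\le\sqrt{2Q}\,\|v\|_H.$$
Taking $v=Ph$ completes (7).

On $\mathcal H_0$ we have $\nu\|v\|_H^2\le\|v\|_G^2$, because $a\le1$ and $B\preceq m\kappa I$. Taking $v=G^{-1}h$ above gives $\|h\|_{G^{-1}}^2\le2Q/\nu$. Then (8) follows from $\|z\|_{G^{-1}}^2\le2\|h\|_{G^{-1}}^2+2\|e\|^2$.

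For the last claim, $\|z^0\|\le\|(Ax^0)_\perp\|+\|x^0\|\le2\chi\|x^0\|$. ∎

**Lemma 4** (Descent Lemma). *Both algorithms satisfy*
$$V^+-V=-2\gamma\big(Q-\langle Ex,u\rangle\big)+2\gamma\langle e,y_\perp\rangle+\gamma^2\big(\|\bar u\|^2+Y\big).\tag{9}$$

*Proof.* Expanding the squares with (5) gives
$$V^+-V=-2\gamma\big(\langle u,x\rangle+\langle z,y_\perp\rangle\big)+\gamma^2(\|\bar u\|^2+Y).$$
Since $h\in\mathcal H_0$, we have $\langle z,y_\perp\rangle=\langle h,y\rangle-\langle e,y_\perp\rangle$. By (4),
$$\langle u,x\rangle+\langle h,y\rangle=\|y\|_B^2+\langle Ex,x-u\rangle+\|u\|^2=Q-\langle Ex,u\rangle.\qquad∎$$

## B CONVERGENCE ANALYSIS FOR ALGORITHM 1

*Proof of Theorem 1.* Here $\gamma=1$ and $m=1/\Lambda$. We first check that
$$a\Delta\le\sqrt m/48,\qquad 1/\nu\le96/m.\tag{10}$$
If $a=m/96$, then $m\le\chi^{-2/3}$. So $a\Delta/\sqrt m=(m^{3/2}\chi+\sqrt m)/96\le1/48$, and $\nu\ge a$. If $a=0$, then $m\le\kappa^{-1/2}$, so $1/\nu=1+m\kappa\le2/m$.

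In (9), use $\|\bar u\|^2+Y=\|u\|^2+a\|y_\perp\|_B^2$ and $2\langle Ex,u\rangle\le\frac32\|x\|_E^2+\frac23\|u\|^2$. This gives
$$V^+-V\le-\tfrac13Q-\|y\|_B^2+a\|y_\perp\|_B^2+2\|e\|\|y_\perp\|.$$
Apply (6) with $v=y$, together with $a\le1$, $\|e\|\le a\Delta\|x\|$ and $\|y_\perp\|\le\sqrt Q$. By (7) and (10),
$$V^+-V\le-\tfrac13Q+2a\Delta(\|x\|+\|y\|)\sqrt Q\le-\tfrac13Q+\frac{8a\Delta}{\sqrt m}Q\le-\tfrac16Q.$$

The same two displays, (7) and (10), give $2\|e\|^2\le Q\le Q/m$. Thus (8) yields $V\le391Q/m$, and so $V^+\le(1-m/2400)V$. Since $\|x^t\|^2\le V^t$ and $\|e^0\|\le\|x^0\|$, the last claim of Lemma 3 completes the proof. ∎

## C LOWER BOUNDS FOR ALGORITHM 1

In this appendix $A$ and $h$ are not rescaled. We may assume $\rho>0$, and $\rho\le1$ by definition.

**Lemma 5.** *For every $\lambda\in[\mu,L]$, we have $\rho\le\lambda p(\lambda)\le2$.*

*Proof.* If every $A_i=\lambda I$, then (2) gives $x^t=(1-\lambda p(\lambda))^tx^0$. Hence $|1-\lambda p(\lambda)|\le1-\rho$. ∎

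For a fixed $\lambda$, write $p_0=p(\mu)$, $p_1=p(\lambda)$, $\phi_0=\phi(\mu)$ and $\phi_1=\phi(\lambda)$. For $s\in[0,1]$, put $n=\sqrt{s(1-s)}$ and
$$T_s=\begin{pmatrix}1-d_1&-n(p_0-p_1)\\ n(\lambda\phi_1-\mu\phi_0)&1-d_2\end{pmatrix},\qquad\begin{aligned}d_1&=(1-s)\mu p_0+s\lambda p_1,\\ d_2&=(1-s)\phi_1+s\phi_0.\end{aligned}$$

**Lemma 6.** *Suppose $2\mu/\rho<\lambda\le L$. If $\lambda^2s(1-s)\le\delta^2$, then $T_s$ has spectral radius at most $1-\rho$. In particular, $\phi(\mu),\phi(\lambda)\in[\rho,2]$.*

*Proof.* Take two clients in $\mathbb R^2$ with
$$A_\pm=\mu I+(\lambda-\mu)v_\pm v_\pm^{\mathsf T},\qquad v_\pm=(\sqrt s,\pm\sqrt{1-s}).$$
Their eigenvalues are $\mu$ and $\lambda$, and $\|A_\pm-\bar A\|=(\lambda-\mu)n\le\delta$. So both assumptions hold. For any function $\psi$,
$$\psi(A_\pm)=\begin{pmatrix}(1-s)\psi(\mu)+s\psi(\lambda)&\pm n(\psi(\lambda)-\psi(\mu))\\ \pm n(\psi(\lambda)-\psi(\mu))&s\psi(\mu)+(1-s)\psi(\lambda)\end{pmatrix}.$$
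Substitution in (2) shows that states of the form $x=(\xi,0)$, $h_\pm=(0,\pm\zeta)$ keep this form, and that each round multiplies $(\xi,\zeta)^{\mathsf T}$ by $T_s$.

We must check that the prescribed initialization makes the spectral radius visible in $x^t$. Take $\xi^0=1$, so that $\zeta^0=n(\lambda-\mu)$. Put $\bar\lambda=(1-s)\mu+s\lambda$ and $\bar p=(1-s)p_0+sp_1$. Then $A_\pm x^0-h_\pm^0=(\bar\lambda,0)$, which gives $\xi^1=1-\bar\lambda\bar p$ and $\zeta^1=\zeta^0+n\bar\lambda(\phi_1-\phi_0)$. Therefore
$$\xi^0\zeta^1-\zeta^0\xi^1=n\bar\lambda\big(\phi_1-\phi_0+(\lambda-\mu)\bar p\big).$$
By Lemma 5, $p_1\le2/\lambda<\rho/\mu\le p_0$. So this determinant vanishes for at most one $s\in(0,1)$.

For every other admissible $s\in(0,1)$, the first two states span $\mathbb R^2$. Thus $\limsup_t\|(\xi^t,\zeta^t)\|^{1/t}$ is the spectral radius of $T_s$. The upper right entry of $T_s$ is nonzero, so $\zeta^t$ is a fixed linear combination of $\xi^t$ and $\xi^{t+1}$. The spectral radius therefore equals $\limsup_t|\xi^t|^{1/t}\le1-\rho$.

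Since $\delta>0$, the admissible set of $s$ contains $0$ and $1$ and has no isolated points. Continuity extends the bound to the whole set. At $s=0$ and $s=1$ the matrix is diagonal, which gives the last claim. ∎

*Proof of Theorem 2.* Set $s=\rho/2$ and $\lambda=\min\{L,\delta\sqrt{2/\rho}\}$. We claim that
$$\lambda\le64\mu/\rho^2.\tag{11}$$
This is clear if $\lambda<4\mu/\rho$. Otherwise Lemma 6 applies, because $\lambda^2s\le\delta^2$. Lemmas 5 and 6 give
$$p_1\le2/\lambda\le p_0/2,\qquad \mu\phi_0\le2\mu\le\lambda\phi_1/2,\qquad d_1,d_2\ge0.$$
Since $\det T_s\le1$ and $n^2\ge s/2$,
$$\frac{s\lambda p_0\phi_1}{8}\le n^2(p_0-p_1)(\lambda\phi_1-\mu\phi_0)\le d_1+d_2\le\mu p_0+\phi_1+4s.$$
Divide by $\mu p_0\phi_1$, and use $\mu p_0\ge\rho$ and $\phi_1\ge\rho$:
$$\frac{s\lambda}{8\mu}\le\frac2\rho+\frac{4s}{\rho^2}=\frac4\rho.$$
This proves (11). Hence either $1/\rho\ge\sqrt\kappa/8$ or $1/\rho\ge2^{-11/3}(\delta/\mu)^{2/3}$. Since $2^{11/3}<13$ and $\mathcal R\ge1$, the first claim follows.

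For the second claim we may assume $\kappa\ge2$. Apply Lemma 5 to (3) at $\mu$ and at $L/2$, and use Bernoulli's inequality:
$$\rho\le2\,\frac{1-(1-\alpha_{\rm in}\mu)^K}{1-(1-\alpha_{\rm in}L/2)^K}\le\frac{2\alpha_{\rm in}K\mu}{1-(1-\alpha_{\rm in}L/2)^K}.\tag{12}$$
The denominator is at least $\alpha_{\rm in}L/2$, so $\rho\le4K/\kappa$. The upper bound $4800\Lambda$ follows from Theorem 1 and $\sqrt{1-r}\le1-r/2$. ∎

*Proof of Proposition 1.*

1. We may assume $\rho>4/\kappa$, so that Lemma 6 applies at $\lambda=L/2$. With $\ell=\alpha_{\rm in}KL/2$, it gives $\rho\le\phi(L/2)\le e^{-\theta\ell}$. Hence $\ell\le\theta^{-1}\log\kappa$. The denominator in (12) is at least $1-e^{-\ell}\ge\ell/(1+\ell)$. Thus $\rho\le4(1+\ell)/\kappa\le4\log(e\kappa)/(\theta\kappa)$.

2. We may assume $\rho>2/\kappa$. For Option II, $\phi$ is a positive multiple of $p$. Lemmas 5 and 6 give
$$\frac\rho2\le\frac{\phi(L)}{\phi(\mu)}=\frac{p(L)}{p(\mu)}\le\frac2{\kappa\rho},$$
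so $\rho\le2/\sqrt\kappa$.

3. We may assume $\delta\ge4\mu/\rho$. Here $\phi\equiv1$, so $d_2=1$. With $\lambda=\delta$ and $s=1/2$,
$$1\ge\det T_s=\tfrac14(p_0-p_1)(\delta-\mu)\ge\frac14\cdot\frac{\rho}{2\mu}\cdot\frac{3\delta}4.$$
Hence $1/\rho\ge3\chi/32\ge\chi/11$. ∎

## D CONVERGENCE ANALYSIS FOR ALGORITHM 2

Here $\gamma=1/20$, $m=1/\Lambda'\le\chi^{-1/2}$ and $a=m/10$. Thus $a\le1/10$, $am\chi\le1/10$ and $a\Delta\le1/5$. The first condition in (10) may now fail, so we cancel the term $Y$ in (9) with the auxiliary function
$$W=\|z\|_P^2+2\langle z,PFx\rangle.$$

**Lemma 7.** *With $Q^{-1}=0$, we have $\|e^t\|^2\le(Q^t+Q^{t-1})/50$ for all $t\ge0$.*

*Proof.* Since $B=A-E$,
$$e^t=a\big(A(x^{t-1}-x^t)\big)_\perp+a(Ex^t)_\perp.$$
For $t\ge1$ we have $x^{t-1}-x^t=\gamma\bar u^{t-1}$, and for $t=0$ this difference is zero. Therefore
$$\|e^t\|\le am\chi\sqrt{Q^{t-1}}+a\sqrt{Q^t}\le\tfrac1{10}\big(\sqrt{Q^{t-1}}+\sqrt{Q^t}\big).\qquad∎$$

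**Lemma 8.** *We have $|W|\le4V$ and*
$$W^+-W\le\gamma\big(-Y+4Q+9\|e\|^2\big).\tag{13}$$

*Proof.* By (6), every $v\in\mathcal H$ satisfies
$$\|v_\perp\|_G^2\le(1+a\Delta)\|v\|^2+a\|v\|_B^2\le2\|v\|_H^2.$$
For $r\in\mathcal H_0$, it follows that $\langle r,v\rangle=\langle r,v_\perp\rangle\le\sqrt2\|r\|_{G^{-1}}\|v\|_H$. Taking $v=Pr$ gives $\|r\|_P^2\le2\|r\|_{G^{-1}}^2$. In particular,
$$\|Gy_\perp\|_P^2\le2Y,\qquad |W|\le2\|z\|_P^2+\|x\|^2\le4V.$$

By (4), $P(z+Fx)=y-Pe$. Expanding $W^+$ with (5) therefore gives
$$\frac{W^+-W}{\gamma}=-2Y+2\langle Gy_\perp,P(e+\gamma F\bar u)\rangle+\gamma\|Gy_\perp\|_P^2-2\langle h-e,PF\bar u\rangle.$$
Recall that $P\preceq I$ and $\|F\bar u\|\le\sqrt Q$. The last three terms are bounded as follows, using (7) in the final line:
$$2\langle Gy_\perp,P(e+\gamma F\bar u)\rangle\le2\sqrt{2Y}\big(\|e\|+\gamma\sqrt Q\big)\le\tfrac12Y+8\|e\|^2+8\gamma^2Q,$$
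$$\gamma\|Gy_\perp\|_P^2\le2\gamma Y\le\tfrac12Y,$$
$$-2\langle h-e,PF\bar u\rangle\le2\big(\sqrt{2Q}+\|e\|\big)\sqrt Q\le(2\sqrt2+1)Q+\|e\|^2.$$
Since $2\sqrt2+1+8\gamma^2<4$, adding these proves (13). ∎

*Proof of Theorem 3.* In (9), use $\langle Ex,u\rangle\le Q/2$ and $2\langle e,y_\perp\rangle\le Q/4+4\|e\|^2$:
$$\frac{V^+-V}{\gamma}\le-\tfrac34Q+4\|e\|^2+\gamma(Q+Y).$$
Let $U=V+\gamma W$. Adding (13) cancels $Y$ and gives
$$\frac{U^+-U}{\gamma}\le-\big(\tfrac34-5\gamma\big)Q+(4+9\gamma)\|e\|^2\le-\tfrac12Q+5\|e\|^2.$$
Define the Lyapunov function $\Psi^t=U^t+\frac\gamma4Q^{t-1}$. By Lemma 7,
$$\Psi^{t+1}-\Psi^t\le-\tfrac{3\gamma}{20}(Q^t+Q^{t-1})=-\tfrac3{400}(Q^t+Q^{t-1}).$$

Lemma 8 gives $\frac45V\le U\le\frac65V$. By (8), $\nu\ge m/10$ and Lemma 7, we have $V^t\le47(Q^t+Q^{t-1})/m$. Hence $\Psi^t\le57(Q^t+Q^{t-1})/m$, and
$$\Psi^{t+1}\le\Big(1-\frac m{7600}\Big)\Psi^t.$$
Finally, $\|e^0\|\le a\|x^0\|$, so Lemma 3 gives $\Psi^0\le\frac65V^0\le6\chi^2\|x^0\|^2$. Since $\|x^t\|^2\le V^t\le\frac54\Psi^t$, the theorem follows. ∎
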